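\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Est}{\mathsf{Est}}
\newcommand{\Grad}{\mathsf{Grad}}
\newcommand{\Solve}{\mathsf{Solve}}
\newcommand{\Root}{\mathsf{Root}}

\begin{document}
\title{A Memory--Sample Trade-off for Noisy Zeroth-Order Convex
Optimization, Nearly Tight for Mahalanobis Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper bounds the number of noisy function values needed to minimize a
convex function of $n$ variables with $M$ bits of memory. We consider
$1$-Lipschitz functions on the unit ball and independent Gaussian noise of
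variance $V^2\ge1$. Fix $\eta>0$, and let $n$ be large and $n\le M\le n^2$.
Let the accuracy $\epsilon$ be below a negative power of $n$ determined by
$\eta$, with $V/\epsilon$ polynomial in $n$. We prove that every randomized
algorithm needs $n^{7/2-\eta}V^2/(\sqrt M\epsilon^2)$ values. Thus the cubic
dependence on the dimension, recently broken with unrestricted memory, is
essentially unavoidable for methods that store a few vectors, such as
zeroth-order mirror descent with or without variance reduction. The bound
already holds for an unknown Mahalanobis distance to an unknown interior
point. For that class, an unbiased oracle and $M\ge Cn\log n$, we give a
multilevel variance reduction algorithm that matches the bound within a factor
$n^{2\eta}$.
\end{abstract}

\section{Introduction}
In derivative-free optimization an algorithm sees only noisy values of the
objective. Zeroth-order mirror descent (ZOMD) replaces the subgradient by a
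Gaussian difference quotient \cite{NS}, and it needs to store only a few
vectors. Paul, Mahindrakar and Kalaimani \cite{PMK} analysed ZOMD when the two
values in the quotient carry independent, possibly biased, errors. The
variance of the quotient then grows as the inverse square of the smoothing
radius. They proposed variance reduction as a route to faster convergence. We
ask how much any such technique can achieve while keeping the memory small.

Without a memory limit much is known. For unit, unbiased noise, smoothing
methods reach accuracy $\epsilon$ with $O(n^2/\epsilon^4)$ values
\cite{FKM,ODG}. Second-order methods, which maintain an $n\times n$ matrix,
need $\tilde O(n^3/\epsilon^2)$ values \cite{LG,FHLM}, and Bubeck, Lee and
Eldan \cite{BLE} conjectured that $n^3/\epsilon^2$ is the true order. The
conjecture was recently refuted. Obozov, Dvinskikh and Gasnikov \cite{ODG},
improving on preprints cited there, obtained
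$\tilde O(n^{2+1/\sqrt2}/\epsilon^2)$, and $\tilde O(n^{5/2}/\epsilon^2)$ for
ellipsoidal level sets. The best lower bound, of order $n^{5/2}/\epsilon^2$ at
high accuracy, is due to Rajaraman and Han \cite{RH}.

The role of memory in convex optimization was raised in \cite{WS}. The
resulting lower bounds concern exact first-order oracles \cite{MSSV,CP,MNS} or
separation oracles \cite{Bl,YB}, and do not involve a noise level.
Memory--sample trade-offs are also known for regression from passively drawn
samples \cite{SSV}. We are not aware of a published result showing that memory
changes the coefficient of $V^2/\epsilon^2$ in zeroth-order optimization.

Our contributions are as follows. In all three, $\eta>0$ is fixed, $n$ is
large, $V\ge1$, $V/\epsilon$ is polynomial in $n$, and $n\le M\le n^2$.
\begin{enumerate}
\item With Gaussian noise and $\epsilon\le n^{-\lceil\log_2(2/\eta)\rceil}$,
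every $M$-bit algorithm needs $n^{7/2-\eta}V^2/(\sqrt M\epsilon^2)$ values
(Theorem~\ref{thm:lower}). The exponent of $n$ rises from $5/2$ at quadratic
memory to $3$ at linear memory.
\item In that range, near-linear memory cannot attain the minimax sample
complexity. The rate of \cite{ODG} requires about $n^{3-\sqrt2}\approx
n^{1.58}$ bits (Corollary~\ref{cor:sep}).
\item The hard functions are Mahalanobis distances to an interior point. For
this class, an unbiased oracle and $M\ge Cn\log n$, we show that
$n^{7/2+\eta}V^2/(\sqrt M\epsilon^2)$ values suffice
(Theorem~\ref{thm:upper}). We do not claim this upper bound for general convex
functions.
\end{enumerate}

Several ideas come from earlier work. Hiding a weak slope behind a steep
random matrix is the mechanism of \cite{RH}. That a small memory holds few
near-null vectors of a random matrix is the theme of \cite{MSSV}, and nested
levels of such constraints appear in \cite{Bl}. The predictor in our lower
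bound, which is corrected only when it errs, is modelled on \cite{HR}. Our
algorithm learns the geometry at a coarser accuracy than the target, as in
\cite{ODG}. It also uses a chain of regularized matrices, as in \cite{KLMMS},
and classical iterative refinement. The main new step is Lemma~\ref{lem:key}.
It gives the nearly sharp price of a near-null vector in noisy values, with a
failure probability small enough for a union bound over all memory states.

\section{Notation and Mathematical Preliminaries}
We write $\norm{\cdot}$ for the Euclidean norm and its operator norm,
$\norm{\cdot}_F$ for the Frobenius norm, and $\ip{\cdot}{\cdot}$ for the
inner product of vectors or matrices. The standard basis vectors are
$\mathbf e_i$, and $\Pi_E$ is the orthogonal projection onto a subspace $E$.

Two numbers $\eta\in(0,1)$ and $K\ge1$ are fixed throughout. The constants
$C,c_0>0$ and those in $O(\cdot)$ depend only on them, and $C$ may change from
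line to line. The notation $\tilde O$ also hides a power of $\log n$. The
dimension $n$ is always sufficiently large in terms of $\eta$ and $K$. We use
the following standard facts.

\begin{lemma}\label{lem:gauss}
Let $\Gamma$ be an $a\times a'$ matrix with independent $\mathcal N(0,1)$
entries.
\begin{enumerate}
\item[(a)] \cite{DS} If $a\ge a'$, then with probability at least
$1-2e^{-t^2/2}$ all singular values of $\Gamma$ are within $\sqrt{a'}+t$ of
$\sqrt a$.
\item[(b)] \cite{Le} If $\mathbb P(\Gamma\in\mathcal W)\ge1/2$, then the
Frobenius distance from $\Gamma$ to $\mathcal W$ is at least $t$ with
probability at most $e^{-t^2/2}$.
\item[(c)] Let $\xi$ be independent of $\Gamma$. Let $u_1,u_2,\dots$ be
orthonormal, with $u_l$ a function of
$(\xi,\Gamma u_1,\dots,\Gamma u_{l-1})$. Then $\Gamma u_l$ is
$\mathcal N(0,I_a)$ and independent of these variables.
\end{enumerate}
\end{lemma}
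Part (c) follows from rotation invariance by induction on $l$.

\section{Problem Statement}
Let $\mathbb X$ be the unit ball of $\R^n$, and consider
\begin{equation}\tag{CP}
f^\ast=\min_{x\in\mathbb X}f(x).
\end{equation}
Let $\mathcal C$ be the class of convex $1$-Lipschitz functions with
$|f|\le2$ on $\mathbb X$. It contains the class of Mahalanobis distances
\[
\mathcal D=\{x\mapsto\norm{G(x-x^\ast)}:\ \norm G\le1,\ \norm{x^\ast}\le1/4\},
\]
for which $f^\ast=0$. Both the matrix $G$, which may be singular, and the
point $x^\ast$ are unknown.

\begin{assumption}\label{as:oracle}
A query $x_t\in\mathbb X$ returns the reading $f(x_t)+e_t$. Conditionally on
the past and on $x_t$, we have $|\E e_t|\le B$ and $\E e_t^2\le V^2$. The
noise level and the target accuracy satisfy $V\ge1\ge\epsilon$ and
$V/\epsilon\le n^K$.
\end{assumption}
The \emph{Gaussian oracle} has independent $\mathcal N(0,V^2)$ errors. It is
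admissible for every $B\ge0$, so our lower bound also applies to the biased
model of \cite{PMK}.

\begin{assumption}\label{as:memory}
Between queries the algorithm has a state in $\{0,1\}^M$, with $M\ge n$ and a
fixed initial state. The query $x_t$ is a measurable function of the state,
the time $t$, and a random string independent of $f$ and of the noise. The
next state is a measurable function of these and the reading. After $T$
queries, the output $\hat x\in\mathbb X$ is a measurable function of the state
and the random string.
\end{assumption}
We put $\bar M=\min\{M,n^2\}$.

\begin{remark}
The clock, the random string and the computation between queries are free. A
method that keeps $w$ vectors with $O(\log n)$ bits per entry has
$M=O(wn\log n)$. This covers finite-precision ZOMD with any mirror map,
together with averaging, momentum, mini-batches and control variates.
\end{remark}

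\section{Multilevel Variance Reduction Algorithm}\label{sec:alg}
Let $f\in\mathcal D$ and $H=G^\top G$. A difference quotient must take short
steps because a generic direction has steep components. We remove most of
these components by a recursive call at a coarser accuracy. This permits
longer steps and lowers the variance. The directions are generated $b$ at a
time and then discarded, where $b\le n$ is determined by the memory.

A \emph{scale} is a power of two $s\in(\epsilon/2,1]$. Put $H_s=H+s^2I$,
$\norm x_s=\norm{H_s^{1/2}x}$ and $\norm q_{s\ast}=\norm{H_s^{-1/2}q}$. For
$s\le\sigma$,
\begin{equation}\label{eq:norms}
\norm x_s\le\norm x_\sigma,\qquad
\norm q_{\sigma\ast}\le\norm q_{s\ast}\le(\sigma/s)\norm q_{\sigma\ast}.
\end{equation}
The current iterate is $\bar x$, and $d=\bar x-x^\ast$. Let $r$ be the least
power of two with $r\ge n^{\eta/13}$.

\emph{The estimate $\Est_s(v,x)$ of $\ip v{Hx}$, with precision
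$\gamma\le1$.} Return $0$ if $v=0$ or $x=0$. Otherwise, for
$i=0,\dots,\log_2(1/s)$, let $a_i=2^{-i}/(8\norm v)$. Estimate
$f(\bar x+a_iv)$ by the median of $C\log n$ averages of $CV^2/s^2$ readings.
Let $a$ be the first $a_i$ whose estimate is at most $4s$, or the last $a_i$
if there is none. Choose $a'$ for $x$ in the same way. Let $\hat F(y)$ be the
product of two successive averages of $\lceil V^2/(\gamma s)^2\rceil$ readings
at $y$. Return
\[
\frac1{8aa'}\sum_{\iota,\iota'=\pm1}\iota\iota'\,
\hat F(\bar x+\iota av+\iota'a'x).
\]
For the unknown vector $d$, define instead
$\Est_s(v,d)=[\hat F(\bar x+av)-\hat F(\bar x-av)]/(4a)$.

The next three procedures act on \emph{blocks}, that is, matrices with $n$
rows and at most $b$ columns.

\emph{The approximation $\Solve_s(Q)$ of $H_s^{-1}Q$.} Start from $U=0$ and
repeat $Cr^2\log n$ times
\[
U\leftarrow U+\Solve_{rs}\big(Q-s^2U-\Grad_s(U)\big).
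\]
Return $U$. If $rs>1$, replace $\Solve_{rs}$ by multiplication by $1/2$.

\emph{The filter $\Root_\sigma(Y)$.} Return
$\sum_\tau\tau\,\Solve_\tau(Y)$, summed over the scales $\tau\ge\sigma$.

\emph{The approximation $\Grad_s(X)$ of $HX$.} This procedure has a parameter
$\rho$, and it calls $\Est_s$ with $\gamma=r^{-4}/(\rho\sqrt n)$. Let $x_l$ be
the columns of $X$ and $\sigma=\rho s$. If $\sigma>1$, return the block with
entries $\Est_s(\mathbf e_i,x_l)$. Otherwise start from $Q=0$, with columns
$q_l$, repeat the following pass $C\log n$ times, and return $Q$.
\begin{enumerate}
\item Apply $\Root_\sigma$ to $\mathbf e_1,\dots,\mathbf e_n$ in blocks of at
most $b$. For each resulting direction $v_i$ and each $l$, record
$Y_{il}=\Est_s(v_i,x_l)-\ip{v_i}{q_l}$.
\item Set $Z=\Root_\sigma(Y)$ and
$Q\leftarrow Q+\frac1{36}(\Grad_\sigma(Z)+\sigma^2Z)$.
\end{enumerate}

There are two versions of $\Grad$ and $\Solve$. In the \emph{block version},
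$\rho$ is the least power of two with $\rho^2\ge r^2n/b$. In the \emph{vector
version} the input has one column, and $\rho$ is the least power of two with
$\rho^2\ge r^2n/\sqrt b$. The procedure $\Solve$ calls procedures of its own
version. The procedures $\Grad$ and $\Root$ always call block versions.

The algorithm starts at $\bar x=0$. For each scale $s$ in decreasing order it
performs, with the vector versions, the proximal step
\begin{equation}\label{eq:outer}
\bar x\leftarrow\bar x-\Solve_s(\Grad_s(d)).
\end{equation}
This is implementable because $\Grad_s$ uses its input only through $\Est_s$.
If $\norm{\bar x}>3/4$ after some step, the algorithm stops and outputs $0$.
Otherwise it outputs the last $\bar x$. Hence all queries lie in $\mathbb X$.

Any two consecutive nested calls raise the scale by a factor of at least $r$.
Since $\epsilon\ge n^{-K}$, the recursion has depth $O(1)$.

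\section{Main Result}
We first analyse the algorithm and then prove the lower bound.
Subsection~\ref{sec:lower} can be read independently of the other two.

\subsection{Properties of the Approximated Gradient}
In this subsection $B=0$, arithmetic is exact, $\norm{\bar x}\le3/4$ and
$f(\bar x)\le2s$. The last condition then also holds at all larger scales.

\begin{lemma}\label{lem:est}
The procedure $\Est_s(v,x)$ takes $\tilde O(V^2/(\gamma s)^2)$ readings. Given
the past, its output has mean $\ip v{Hx}$ and variance
$O(\gamma^2\norm v_s^2\norm x_s^2)$. The same holds for $x=d$, with
$\norm x_s$ replaced by $s$.
\end{lemma}
\begin{proof}
The variable $\hat F(y)$ has mean $f(y)^2$ and variance at most
$2\gamma^2s^2f(y)^2+\gamma^4s^4$. Since $f^2$ is quadratic with Hessian $2H$,
the output is unbiased for any $a,a'$.

By Chebyshev's and Azuma's inequalities, all the medians are within $s$ of
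their targets, except with probability $s^6$. Suppose that they are. The last
candidate then passes the test, so $f(\bar x+av)\le5s$ and
$a\norm v_s\le8s$. Moreover, either $a\norm v=1/8$, or $f(\bar x+2av)>3s$ and
hence $2a\norm{Gv}>s$. In both cases $a\norm v_s\ge s/8$. The same bounds hold
for $a'$. So $f=O(s)$ at the probed points, and the variance bound follows.

On the exceptional event we still have $f\le2$ and
$a\norm v_s,\,a'\norm x_s\ge s^2/8$. The variance is then larger by a factor
$O(s^{-6})$, which the probability of the event cancels.
\end{proof}

We shall need the errors to be small in each fixed direction, and not only in
norm. For an inner-product norm $|\cdot|$ on $\R^n$, a block $X$ and a
coefficient vector $c$, put
\[
|X|_c^2=|Xc|^2+\textstyle\sum_lc_l^2|x_l|^2 .
\]
A random block $Y$ has \emph{spread} $\omega$ if
$\operatorname{Var}\ell(Yc)\le\omega(c)/n$ for every $c$ and every linear
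functional $\ell$ of norm at most one. Here $\omega$ will be a nonnegative
combination of terms $|X|_c^2$, so that
$\sum_lc_l^2\omega(\mathbf e_l)\le2\omega(c)$. Summing over an orthonormal
basis gives
\begin{equation}\label{eq:spread}
\E|Y-\E Y|_c^2\le3\omega(c).
\end{equation}

Fix input and output norms. A procedure \emph{simulates} a linear map $L$ with
accuracy $\lambda\le1$ if there is a fixed matrix $\bar L$, within $\lambda$
of $L$ in operator norm, with the following property. Given the past, the
output on input $X$ has mean $\bar LX$ and spread $\lambda^2|X|_c^2$.

Suppose that $L$ has norm $O(1)$ and that the input is a random block $Y$ with
spread $\omega$. By \eqref{eq:spread} and the law of total variance, the
output has
\begin{equation}\label{eq:rule}
\text{mean }\bar L\,\E Y\quad\text{and spread }\
O(\omega+\lambda^2|\E Y|_c^2).
\end{equation}

\begin{lemma}\label{lem:refine}
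Let $L$ have norm $O(1)$, let $U_0=0$, and put $\Delta_i=U_i-LX$. Suppose
that, given the past, $\Delta_{i+1}$ has mean $\Theta\Delta_i$ and spread
$\lambda^2|\Delta_i|_c^2+\nu^2|X|_c^2$. Here $\Theta$ is a fixed matrix of
norm at most $1-\alpha$, and $\lambda^2,\nu^2\le\alpha/9$. Then, for
$i\ge C\alpha^{-1}\log(1/\nu)$, the map $X\mapsto U_i$ simulates $L$ with
accuracy $3\nu/\sqrt\alpha$.
\end{lemma}
\begin{proof}
We have $\E\Delta_i=-\Theta^iLX$. Let $D_0=|LX|_c^2$ and
$D_{i+1}=(1-\alpha/2)D_i+3\nu^2|X|_c^2$. By \eqref{eq:spread} and induction,
$\E|\Delta_i|_c^2\le D_i$. By the law of total variance and induction,
$\Delta_i$ has spread $D_i$. Finally,
$D_i\le(1-\alpha/2)^iD_0+6\nu^2|X|_c^2/\alpha$.
\end{proof}

\begin{lemma}\label{lem:sim}
In both versions, $\Grad_s$ simulates $H$ from $\norm\cdot_s$ to
$\norm\cdot_{s\ast}$ with accuracy $O(r^{-4})$. Also, $\Solve_s$ simulates
$H_s^{-1}$ from $\norm\cdot_{s\ast}$ to $\norm\cdot_s$ with accuracy
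$O(r^{-3})$.
\end{lemma}
\begin{proof}
We use induction on the depth of the recursion, which is bounded.

\emph{The procedure $\Grad_s$.} If $\sigma>1$, the entries are unbiased and
uncorrelated. Since $\norm\cdot_{s\ast}\le\rho\norm\cdot$,
Lemma~\ref{lem:est} gives accuracy $O(\rho\gamma\sqrt n)=O(r^{-4})$.

Let $\sigma\le1$, and put $R=\sum_{\tau\ge\sigma}\tau H_\tau^{-1}$. Let $t^2$
be an eigenvalue of $H$ and $t'=\max\{t,\sigma\}$. The corresponding
eigenvalue $\sum_\tau\tau/(t^2+\tau^2)$ of $R$ is at most $4/t'$, by summing
two geometric series. The term with $\tau\in[t',2t')$ shows that it is at
least $1/(4t')$. Thus
\begin{equation}\label{eq:root}
\tfrac14I\preceq H_\sigma^{1/2}R\preceq6I .
\end{equation}
Note that $\norm{\tau y}_{\tau\ast}\le\norm y$. By \eqref{eq:norms} and the
induction hypothesis, $\Root_\sigma$ simulates $R$ from $\norm\cdot$ to
$\norm\cdot_\sigma$ with accuracy $\lambda_0=O(r^{-3}\log n)$. Let $\bar R$ be
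its mean matrix.

Condition on the start of a pass, and measure $\Delta=Q-HX$ in
$\norm\cdot_{\sigma\ast}$. For a Euclidean unit vector $u$,
\[
u^\top Yc=-\Big\langle\sum_iu_iv_i,\Delta c\Big\rangle
+\sum_{i,l}u_ic_l\Xi_{il},
\]
where the $\Xi_{il}$ are the errors of $\Est_s$. A block $\mathcal I$ of
directions contributes variance at most
$2\lambda_0^2\norm{\Delta c}_{\sigma\ast}^2\sum_{i\in\mathcal I}u_i^2/n$ to
the first term. The errors of the successive blocks and the $\Xi_{il}$ are
martingale differences, and $\E\norm{v_i}_s^2=O(1)$. Hence $Y$ has mean
$-\bar R^\top\Delta$ and spread
$O(\lambda_0^2|\Delta|_c^2+n\gamma^2|X|_c^2)$.

By \eqref{eq:rule}, the value of $\Delta$ after the pass has a spread of the
same form. Its mean is $\Theta\Delta$, where $\Theta$ is within $O(\lambda_0)$
of $I-H_\sigma R^2/36$. By \eqref{eq:root}, the latter has norm at most
$1-1/576$. Lemma~\ref{lem:refine} gives accuracy $O(\gamma\sqrt n)$ in the
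output norm $\norm\cdot_{\sigma\ast}$. By \eqref{eq:norms}, the accuracy in
$\norm\cdot_{s\ast}$ is $O(\rho\gamma\sqrt n)=O(r^{-4})$.

\emph{The procedure $\Solve_s$.} Let $\bar H$ and $\bar P$ be the mean
matrices of $\Grad_s$ and of the inner solver. The matrix
$L=(\bar H+s^2I)^{-1}$ is within $O(r^{-4})$ of $H_s^{-1}$. Measure
$\Delta=U-LQ$ in $\norm\cdot_s$.

The residual passed to the inner solver has mean $-L^{-1}\Delta$ and spread
$O(r^{-8})(|\Delta|_c^2+|Q|_c^2)$. By \eqref{eq:norms} and \eqref{eq:rule},
the next $\Delta$ has mean $(I-\bar PL^{-1})\Delta$ and spread
$O(r^{-6}|\Delta|_c^2+r^{-8}|Q|_c^2)$. The matrix $I-\bar PL^{-1}$ is within
$O(r^{-3})$ of $I-H_{rs}^{-1}H_s$, or of $I-H_s/2$ if $rs>1$. In either case
the comparison matrix has norm at most $1-1/(2r^2)$. Now apply
Lemma~\ref{lem:refine} with $\alpha=1/(3r^2)$ and $\nu=O(r^{-4})$.
\end{proof}

\subsection{Finite Time Analysis of the Algorithm}
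\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:oracle} hold with $B=0$, let $n$ be large, and let
$M\ge Cn\log n$. The algorithm can be run with $M$ bits, in the sense of
Assumption~\ref{as:memory}, and with
\[
T\le\frac{n^{7/2+\eta}}{\sqrt{\bar M}}\,\frac{V^2}{\epsilon^2}
\]
queries, so that $\mathbb P(f(\hat x)-f^\ast>\epsilon)\le n^{-\eta/4}$ for
every $f\in\mathcal D$.
\end{theorem}
\begin{proof}
\emph{Accuracy.} Suppose that $f(\bar x)\le2s$ and $\norm d\le1/2$ before the
step \eqref{eq:outer}, as is true initially. Then $\norm{\bar x}\le3/4$ and
$\norm d_s\le3s$. By the last part of Lemma~\ref{lem:est}, the bounds of
Lemma~\ref{lem:sim} hold for the input $d$ with its norm replaced by $3s$.

By \eqref{eq:spread} and \eqref{eq:rule}, the new error vector is
$s^2H_s^{-1}d+\psi$, where $\E\norm\psi_s^2=O(r^{-6}s^2)$. Thus
$\norm\psi_s\le s/r$, except with probability $O(r^{-4})$. In that case
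$\norm d$ increases by at most $1/r$, and the new value of $f$ is at most
$s\norm d/2+s/r\le s$. There are $O(\log n)$ steps, and $\norm d\le1/4$ at the
start. So the hypotheses persist and the output has value at most $\epsilon$,
except with probability $O(r^{-4}\log n)$.

\emph{Queries.} Let the block versions of $\Grad_s$ and $\Solve_s$ take at
most $\mathsf g(s)V^2/s^2$ and $\mathsf h(s)V^2/s^2$ readings. Set
$\mathsf g=\mathsf h=0$ above scale $1$. The definitions give
\begin{align*}
\mathsf h(s)&=\tilde O\big(r^2\mathsf g(s)+\mathsf h(rs)\big),\\
\mathsf g(s)&=\tilde O\Big(bn^2\rho^2r^8+\frac n{b\rho^2}
\big[\mathsf g(\rho s)+\max_{\tau\ge\rho s}\mathsf h(\tau)\big]\Big).
\end{align*}
Here $\rho^2\asymp r^2n/b$, and the depth is bounded. Hence
$\mathsf g=\tilde O(n^3r^{10})$ and $\mathsf h=\tilde O(n^3r^{12})$.

In the vector version $\rho^2\asymp r^2n/\sqrt b$, and the coefficient for
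$\Grad_s$ is
\[
\tilde O\Big(n^2\rho^2r^8+\frac n{b\rho^2}\,n^3r^{12}\Big)
=\tilde O(n^3r^{10}/\sqrt b).
\]
The coefficient for $\Solve_s$ is therefore $\tilde O(n^3r^{12}/\sqrt b)$.
Summing over the scales gives
$T=\tilde O(n^3r^{12}V^2/(\sqrt b\,\epsilon^2))$.

\emph{Memory.} Each active call holds $O(1)$ blocks and $O(\log n)$ further
numbers. Round every reading and every stored number at random, without bias,
to the grid $n^{-C'}\mathbb Z$. This changes no mean. It adds to the spreads a
term $n^{C-2C'}\norm c^2$, where $C$ does not depend on $C'$. Indeed,
\eqref{eq:rule} and the proof of Lemma~\ref{lem:refine} carry such a term
along, multiplying it by a fixed power of $n$ at each of the $O(1)$ levels.
For large $C'$ it is negligible compared with $r^{-6}s^2$.

All stored numbers have second moments $n^{O(1)}$, and there are $n^{O(1)}$ of
them in the whole run. So none exceeds a fixed power of $n$, except with
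probability $1/n$. The algorithm stops if one does. Thus $Cbn\log n$ bits
suffice. The choice $b=\min\{n,\lfloor M/(Cn\log n)\rfloor\}$ completes the
proof.
\end{proof}

\subsection{Lower Bound for Every Algorithm}\label{sec:lower}
\begin{theorem}\label{thm:lower}
Let $p=\lceil\log_2(2/\eta)\rceil$, let $n$ be large, and let
$\epsilon\le n^{-p}$. Under Assumptions~\ref{as:oracle} and \ref{as:memory},
consider any $M$-bit algorithm that makes
\[
T\le\frac{n^{7/2-\eta}}{\sqrt{\bar M}}\,\frac{V^2}{\epsilon^2}
\]
queries to the Gaussian oracle. Then there is $f\in\mathcal D$ such that
$\mathbb P(f(\hat x)-f^\ast\le\epsilon)\le e^{-c_0n}$.
\end{theorem}

The proof rests on a random objective and three lemmas. Define
\[
g=\lfloor n^{\eta/20}\rfloor,\quad
m=\Big\lfloor\frac n{36(p+1)}\Big\rfloor,\quad
k=\min\Big\{\Big\lceil\frac{gM}n\Big\rceil,
\Big\lfloor\frac n{g^2}\Big\rfloor\Big\},\quad
\kappa=\Big\lfloor\frac n{g^2k}\Big\rfloor .
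\]
The role of $g$ is to absorb constants and logarithms. Note that either
$k\ge gM/n$ or $\kappa=1$. Let
\[
\rho_j^2=\kappa^{1-2^{j-p}}\ \ (1\le j\le p),\qquad
\rho_0^2=\sqrt n\,\rho_1,\qquad
s_0=4\epsilon,\quad s_{j+1}=\rho_js_j,\qquad
\theta_j=\frac{n^2V^2\rho_j^2}{s_j^2}.
\]
Then $1\le\rho_j\le\sqrt n$ and $s_{p+1}=s_p$. Direct substitution gives
\begin{equation}\label{eq:theta}
\theta_0=n\theta_1,\qquad\theta_j=\kappa\theta_{j+1}\quad(1\le j<p).
\end{equation}

Let $A_0,\dots,A_p$ be independent $m\times(n+1)$ matrices with independent
$\mathcal N(0,1/m)$ entries, and put $A_{p+1}=A_p$. Writing $z=(1,x)$, define
\begin{equation}\label{eq:hard}
f(x)=\Big(\sum_{j=0}^ps_j^2\norm{A_jz}^2\Big)^{1/2}.
\end{equation}
Let $\mathcal G$ be the event that all $\norm{A_j}\le\Lambda:=7\sqrt{p+1}+2$
and that $f$ has a zero $x^\ast$ with $\norm{x^\ast}\le1/4$. The system
$A_jz=0$, $0\le j\le p$, has at most $n/36$ equations. By
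Lemma~\ref{lem:gauss}(a), with probability $1-o(1)$ its least-norm solution
$x$ has norm at most $1/5+o(1)$. The same lemma bounds the $\norm{A_j}$, so
$\mathbb P(\mathcal G)\ge1/2$. On $\mathcal G$ we have $f\in\mathcal D$,
because $s_p\le4n^{-p/2}$.

Readings are informative about $A_j$ mainly at queries that are nearly null
for the steeper matrix $A_{j+1}$. We show that such queries stay near a
low-dimensional subspace for a long time. Write $z_t=(1,x_t)$. A subset $J$ of
a time interval $\mathcal I$ is a \emph{$j$-cover} of $\mathcal I$ if
\begin{equation}\label{eq:cover}
\operatorname{dist}(z_t,W_t)\le g\norm{A_jz_t}+n^{-2}
\quad\text{for all }t\in\mathcal I,\qquad
W_t:=\operatorname{span}\{z_i:i\in J,\ i\le t\}.
\end{equation}
A superset of a cover is a cover. A union of covers of adjacent intervals
covers their union, and a cover restricts to a cover of any initial segment.
The \emph{greedy} $j$-cover scans $\mathcal I$ in order and selects $t$
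whenever \eqref{eq:cover} would otherwise fail. Call a subspace $E$
\emph{$j$-flat} if $\norm{A_j\Pi_E}_F^2\le\dim(E)/16$.

\begin{lemma}\label{lem:greedy}
If the greedy $j$-cover has at least $gk$ elements, then the span of its first
$gk$ queries contains a $j$-flat subspace of dimension at least $k$.
\end{lemma}
\begin{proof}
Let $Z$ have the $gk$ columns $z_t/(g\norm{A_jz_t}+n^{-2})$. Each column is at
distance more than $1$ from the span of the earlier ones. So the product of
the singular values of $Z$ exceeds $1$. Each singular value is at most $n^3$.
If $k'$ of them are at least $1/2$, then $n^{3k'}2^{-(gk-k')}>1$. Hence
$k'\ge gk/(1+3\log_2n)\ge k$.

Let $E$ be spanned by the corresponding left singular vectors. Since
$\Pi_E\preceq4ZZ^\top$,
\[
\norm{A_j\Pi_E}_F^2\le4\norm{A_jZ}_F^2\le4k/g\le\dim(E)/16 .\qedhere
\]
\end{proof}

For the next two lemmas, fix $j\in\{0,\dots,p\}$ and all the matrices except
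$A=A_j$. Fix also an integer $h\in[1,n]$, a horizon $T'$, and a deterministic
strategy that maps the past readings to the next query. The strategy has no
memory limit. Put $\beta=\sqrt{g/m}$.

A \emph{script} consists of a time $\tau\le T'$, a set
$J\subseteq\{1,\dots,\tau\}$ with $|J|\le2n/g$, and a list of $N\ge0$
corrections. Each correction specifies a time, one of two types, and a sign.
Given $A$ and the readings, a script produces predictions
$\varphi_1,\dots,\varphi_\tau$ as follows.

Start with matrices $P=0$ and $S=0$, which will approximate $A$ and
$A^\top A-I$. At time $t$, write $z_t=w_t+y_t$, with $w_t\in W_t$ and
$y_t\perp W_t$. Let $\bar y$ and $\bar a$ be the unit vectors along $y_t$ and
$Aw_t$, each taken to be zero if the vector vanishes. Carry out the
corrections listed for time $t$. According to its type and sign, a correction
is
\[
P\leftarrow P\pm\beta\bar a\bar y^\top\qquad\text{or}\qquad
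S\leftarrow S\pm\beta\bar y\bar y^\top .
\]
Then compute $\varphi_t$ from \eqref{eq:hard}, replacing $\norm{Az_t}^2$ by
\begin{equation}\label{eq:pred}
\norm{Aw_t}^2+2\ip{Aw_t}{Py_t}+\ip{y_t}{(I+S)y_t},
\end{equation}
and replacing the sum under the root by zero if it is negative. With the final
values of $P$ and $S$, put
\[
\Psi=\ip AP-\tfrac12\norm P_F^2+\ip{A^\top A-I}S-\tfrac12\norm S_F^2 .
\]

Let $\mathcal E$ be the event that $\norm A\le\Lambda$, that
$\Psi\ge N\beta^2/2$, and that $W_\tau$ contains a $j$-flat subspace of
dimension at least $h$. Let $\mathbb Q$ be the law of $A$ and the first $\tau$
readings when the $t$-th reading is $\varphi_t+\xi_t$. Here the $\xi_t$ are
independent $\mathcal N(0,V^2)$ variables, independent of $A$.

\begin{lemma}\label{lem:script}
For every fixed script,
$\mathbb Q(\mathcal E)\le\min\{e^{-mh/32},\,e^{-Ng/(64\Lambda^2)}\}$.
\end{lemma}
\begin{proof}
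Orthonormalize the queries indexed by $J$ as they arrive, skipping dependent
ones. At time $\tau$, complete the result to an orthonormal basis
$u_1,\dots,u_{n+1}$ by a fixed rule. Put $a_l=Au_l$ and
$\mathcal H_l=\sigma(\xi,a_1,\dots,a_l)$. Under $\mathbb Q$, the process up to
time $t$ uses $A$ only on $W_t$. Hence $u_l$ is
$\mathcal H_{l-1}$-measurable. By Lemma~\ref{lem:gauss}(c), $a_l$ is
$\mathcal N(0,I/m)$ and independent of $\mathcal H_{l-1}$.

Let $\Gamma$ consist of the first $\lfloor2n/g\rfloor=o(m)$ columns $a_l$. By
Lemma~\ref{lem:gauss}(a), the set $\mathcal W$ of matrices with least singular
value at least $1/2$ contains $\Gamma$ with probability at least $1/2$. If
$W_\tau$ contains a $j$-flat subspace $E$, then $\Gamma$ is at Frobenius
distance at least $\sqrt{\dim E}/4$ from $\mathcal W$.
Lemma~\ref{lem:gauss}(b) gives the first bound.

For the second bound, every correction made after $u_l$ arrives has
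$\bar y\perp u_l$. So the final vectors $Pu_l$ and $Su_l$ are
$\mathcal H_{l-1}$-measurable. Put $S_{il}=\ip{u_i}{Su_l}$ and
\[
\zeta_l=Pu_l+2\sum_{i<l}S_{il}a_i,\qquad
q_l=\norm{Pu_l}^2+\norm{Su_l}^2 .
\]
These are $\mathcal H_{l-1}$-measurable too, and $\Psi=\sum_l\Psi_l$, where
\[
\Psi_l=\ip{a_l}{\zeta_l}+S_{ll}(\norm{a_l}^2-1)-q_l/2 .
\]
Let $\chi_l$ be the indicator that the matrix $(a_1,\dots,a_l)$ has norm at
most $\Lambda$, with $\chi_0=1$. If $\chi_{l-1}=1$, then
$\norm{\zeta_l}^2\le8\Lambda^2q_l$. Moreover, for every real $t$,
\[
\E\big[\mathbf 1\{\norm{a_l}\le\Lambda\}\,e^{t(\norm{a_l}^2-1)}\big]
\le e^{4\Lambda^2t^2/m}.
\]
For $|t|\le m/4$ this follows from the chi-square bound $e^{2t^2/m}$, and for
$|t|>m/4$ from the bound $e^{|t|\Lambda^2}$.

Let $\lambda=m/(32\Lambda^2)$. The Cauchy--Schwarz inequality gives
\[
\E_{\mathbb Q}[\chi_le^{\lambda\Psi_l}\mid\mathcal H_{l-1}]
\le\chi_{l-1}\exp\Big(\frac{\lambda^2}m
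\big(\norm{\zeta_l}^2+8\Lambda^2S_{ll}^2\big)-\frac{\lambda q_l}2\Big)
\le\chi_{l-1}.
\]
Therefore $\E_{\mathbb Q}[\mathbf 1\{\norm A\le\Lambda\}e^{\lambda\Psi}]\le1$.
Markov's inequality gives the second bound.
\end{proof}

We now return to the true oracle. The next lemma says that each flat dimension
at level $j$ costs about $\theta_j$ readings, as long as level $j+1$ has a
small cover.

\begin{lemma}\label{lem:key}
Let $T'\le h\theta_j/g^4$, and run the strategy with the Gaussian oracle for
\eqref{eq:hard}. Consider the event that $\norm A\le\Lambda$ and that, for
some $\tau\le T'$, the interval $\{1,\dots,\tau\}$ has a $(j+1)$-cover $J$
such that $|J|\le2n/g$ and $W_\tau$ contains a $j$-flat subspace of dimension
at least $h$. This event has probability at most $e^{-mh/200}$.
\end{lemma}
\begin{proof}
Take an outcome in the event, together with its $\tau$ and $J$. We choose
corrections for it. At each time $t$, as long as one of the discrepancies
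\[
\ip{\bar a}{(A-P)\bar y},\qquad\ip{\bar y}{(A^\top A-I-S)\bar y}
\]
exceeds $\beta$ in absolute value, make the correction of that type and sign.
This reduces the absolute discrepancy by $\beta$, so the process stops. It
also increases $\Psi$ by at least $\beta^2/2$. Hence $\mathcal E$ holds for
the resulting script.

After the corrections at time $t$, the quantity \eqref{eq:pred} differs from
$\norm{Az_t}^2$ by at most $\beta(2\norm{Aw_t}\norm{y_t}+\norm{y_t}^2)$. Thus
\[
|f(x_t)^2-\varphi_t^2|\le C\beta s_j^2\norm{y_t}.
\]
If $\norm{y_t}\ge2n^{-2}$, then \eqref{eq:cover} gives
$f(x_t)\ge s_{j+1}\norm{y_t}/(2g)$, and we divide by $f(x_t)$. Otherwise we
use $|f-\varphi|\le|f^2-\varphi^2|^{1/2}$ and $\rho_j^2n^{-2}\le\beta$. In
both cases,
\begin{equation}\label{eq:close}
|f(x_t)-\varphi_t|\le\delta:=Cg\beta s_j/\rho_j\qquad(t\le\tau).
\end{equation}
So the event of the lemma lies in the union, over all scripts, of the events
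$\mathcal E'=\mathcal E\cap\{\eqref{eq:close}\text{ holds}\}$.

Fix a script, and put $\delta_t=f(x_t)-\varphi_t$. The density of the true law
with respect to $\mathbb Q$ is
\[
\mathcal L=\exp\Big(V^{-2}\sum_{t\le\tau}(\delta_t\xi_t-\delta_t^2/2)\Big).
\]
Given $A$, each $\delta_t$ is determined by the earlier readings. Hence
$\mathcal L^2\exp(-V^{-2}\sum_t\delta_t^2)$ has $\mathbb Q$-mean one. Also,
$T'\delta^2/V^2\le Chn^2/(gm)=o(mh)$. We apply the Cauchy--Schwarz inequality,
and then the geometric mean of the two bounds in Lemma~\ref{lem:script}:
\[
\mathbb P(\mathcal E')\le e^{T'\delta^2/(2V^2)}\,\mathbb Q(\mathcal E)^{1/2}
\le\exp\Big(o(mh)-\frac{mh}{128}-\frac{Ng}{256\Lambda^2}\Big).
\]

Since $T'=n^{O(1)}$, there are at most $(T'+1)^{1+2n/g}=e^{o(m)}$ pairs
$(\tau,J)$. There are at most $(4T')^N$ lists of $N$ corrections, and
$4T'e^{-g/(256\Lambda^2)}\le1/2$. Summing over the scripts proves the lemma.
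\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $t_p=\lfloor k\theta_p/g^4\rfloor$ and $t_j=\kappa^{p-j}t_p$ for
$0\le j<p$. By \eqref{eq:theta} and $n/(2g^2)\le\kappa k\le n/g^2$,
\begin{equation}\label{eq:times}
t_j\le k\theta_j/g^4\quad(1\le j\le p),\qquad
\theta_0/(4g^6)\le t_0\le\theta_0/g^4 .
\end{equation}
Now $\theta_0=n^{5/2}\kappa^{1/2-2^{-p}}V^2/(16\epsilon^2)$ and
$n^2/(4g^3\bar M)\le\kappa\le n$. Therefore
\[
t_0\ge\frac{n^{7/2-\eta/2}}{128\,g^{15/2}\sqrt{\bar M}}\,
\frac{V^2}{\epsilon^2}>T .
\]
Fix the random string, and let the algorithm query its output at the times
$T+1,\dots,t_0$. Divide $\{1,\dots,t_0\}$ into consecutive \emph{$j$-intervals}
of length $t_j$.

\emph{Claim 1.} Outside an event of probability $e^{-\Omega(n)}$, if
$\mathcal G$ holds, then every $j$-interval with $1\le j\le p$ has a $j$-cover
of size at most $gk$.

Suppose that $\mathcal G$ holds and the conclusion fails. Take a failing
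$j$-interval $\mathcal I$ with $j$ as large as possible. If $j<p$, then
$\mathcal I$ consists of $\kappa$ intervals of level $j+1$. It therefore has a
$(j+1)$-cover $J_0$ of size at most $\kappa gk\le n/g$. If $j=p$, put
$J_0=\emptyset$.

Let $\tau$ be the time at which the greedy $j$-cover of $\mathcal I$ selects
its $gk$-th element. Let $J$ consist of these $gk$ elements and the elements
of $J_0$ up to time $\tau$. Then $|J|\le2n/g$, and $J$ is a $(j+1)$-cover of
$\mathcal I$ up to time $\tau$. For $j=p$ this holds because $A_{p+1}=A_p$. By
Lemma~\ref{lem:greedy}, the event of Lemma~\ref{lem:key} occurs on
$\mathcal I$, with $h=k$.

Each possible memory state at the start of $\mathcal I$ defines a
deterministic strategy that does not depend on $A_j$. Run all these strategies
with the same matrices and the same noise variables. The actual run is one of
them. If $k\ge gM/n$, then \eqref{eq:times} and Lemma~\ref{lem:key} bound the
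probability of the event by
\[
2^Me^{-mk/200}\le e^{-n}.
\]
Otherwise $\kappa=1$. Then $\mathcal I$ begins at time $1$, where the state is
fixed, and the bound is $e^{-mk/200}$. There are $n^{O(1)}$ intervals, which
proves Claim 1.

\emph{Claim 2.}
$\mathbb P(\mathcal G\cap\{f(\hat x)\le\epsilon\})\le e^{-\Omega(n)}$.

When the conclusion of Claim 1 holds, the whole run has a $1$-cover of size at
most $\kappa gk\le n/g$. Add the time $t_0$ to it. If $f(\hat x)\le\epsilon$,
then
\[
\norm{A_0z_{t_0}}\le\epsilon/s_0=1/4\le\norm{z_{t_0}}/4 .
\]
So the line through $z_{t_0}$ is $0$-flat. By \eqref{eq:times},
Lemma~\ref{lem:key} applies to the whole run with $j=0$ and $h=1$. This proves
Claim 2.

Finally, average over the random string and condition on $\mathcal G$. Some
realization $f\in\mathcal D$ then has success probability at most
$e^{-c_0n}$.
\end{proof}

\begin{remark}
ZOMD also queries outside $\mathbb X$. This does not help against
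$3$-Lipschitz convex functions on $\R^n$. Replace $f$ by
$\max\{f,3(\norm x-1)\}$, which equals $f$ on $\mathbb X$. On $\mathcal G$ it
equals $3(\norm x-1)$ for $\norm x>2$. Answer and predict such queries with
this known mean, and give them $z_t=0$. For the other queries
$\norm{z_t}\le\sqrt5$, and taking the same maximum in $\varphi_t$ preserves
\eqref{eq:close}. The rest of the proof is unchanged.
\end{remark}

Say that an algorithm \emph{solves} a class if, with the Gaussian oracle, it
reaches accuracy $\epsilon$ with probability at least $1/2$ on every member.
The next two corollaries follow directly from the theorems.

\begin{corollary}[Trade-off for Mahalanobis distances]
Let $n$ be large, $V\ge1$, $Vn^{-K}\le\epsilon\le n^{-p}$ and
$M\ge Cn\log n$. The least number of queries with which an $M$-bit algorithm
solves $\mathcal D$ is within a factor $n^\eta$ of
$n^{7/2}V^2/(\sqrt{\bar M}\epsilon^2)$.
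\end{corollary}

\begin{corollary}[Separation for convex functions]\label{cor:sep}
Let $n$ be large, $V=1$ and $n^{-K}\le\epsilon\le n^{-p}$. Suppose that an
$M$-bit algorithm solves $\mathcal C$ with $T$ queries.
\begin{enumerate}
\item[(a)] If $M\le n^{1+\eta}$, then $T\ge n^{3-3\eta/2}/\epsilon^2$.
\item[(b)] If $T\le n^{2+1/\sqrt2+\eta}/\epsilon^2$, then
$M\ge n^{3-\sqrt2-4\eta}$.
\end{enumerate}
\end{corollary}

The budget in (b) is attainable with unrestricted memory. Indeed,
\cite[Theorem~1(a)]{ODG} reaches expected error $\epsilon$ on every convex
body with $\tilde O(n^{2+1/\sqrt2}/\epsilon^2)$ readings of bounded second
moment. The lower bound also passes to the cumulative error.

\begin{corollary}[Regret]
Let $n$ be large, $V=1$ and $n^{2p+3}\le T\le n^{2K}$. For every $M$-bit
algorithm that uses the Gaussian oracle, there is $f\in\mathcal D$ with
\[
\E\sum_{t=1}^T(f(x_t)-f^\ast)\ge
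\tfrac12\,n^{7/4-\eta/2}\bar M^{-1/4}\sqrt T .
\]
\end{corollary}
\begin{proof}
Put $\epsilon^2=n^{7/2-\eta}/(\sqrt{\bar M}\,T)$, so that
$n^{-K}\le\epsilon\le n^{-p}$. Freeze the state just before a uniformly random
time, and output the query of that time. By Theorem~\ref{thm:lower}, for some
$f$ this point has error above $\epsilon$ with probability at least $1/2$.
\end{proof}
For near-linear memory this is about $n^{3/2}\sqrt T$. The best lower bound
known without a memory limit is of order $n^{4/3}\sqrt T$ \cite{RH}.

\section{Conclusion}
At sufficiently high, polynomial accuracy, memory changes the sample
complexity of noisy zeroth-order convex optimization by a power of the
dimension. No variance reduction of ZOMD that keeps near-linear memory can
achieve a dimension exponent below $3$ at the rate $\epsilon^{-2}$. For
Mahalanobis distances and an unbiased oracle, we determined the exponent at
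every memory size from $Cn\log n$ bits upwards. We have not determined whether
general convex functions need still more samples, or how much bias the
multilevel algorithm tolerates.

\end{document}
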